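# On the Number of Facets of Scheduling Polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas introduced the closed convex hull of the start-time vectors of $n$ operations on one machine, with release dates and with time lapses that satisfy the triangle inequality. He described its facets having at most three nonzero coefficients. We ask how many facets there can be in all. For integer data of unrestricted size, we answer this up to a constant factor in the exponent. With neither release dates nor set-up times the number is known to be $2^n-1$. We show that the maximum is $2^{\Theta(n^2)}$ with release dates alone, $2^{\Theta(n^2)}$ with set-up times alone, and $2^{\Theta(n^2\log n)}$ with both. The lower bounds use at most one nonzero release date. Under Balas's regularity condition the maximum is also $2^{\Theta(n^2)}$. Thus regular instances have the largest possible number of vertices but, for large $n$, far fewer than the largest possible number of facets.

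## 1. Introduction

A set $K$ of $n$ operations is to be performed on one machine. Operation $j$ cannot start before its release date $L_j\ge0$. If $i$ precedes $j$, then $j$ starts at least $d_{ij}>0$ time units after $i$. The set of schedules is

$$T(K)=\{t\in\mathbb R^n \mid t_j\ge L_j,\ j\in K;\quad t_j-t_i\ge d_{ij}\ \vee\ t_i-t_j\ge d_{ji},\ i\ne j\}.$$

Its closed convex hull $P(K)$ is the *clique polyhedron* of Balas [1], so called because $K$ is a clique in the disjunctive graph of a job shop. We accordingly speak of cliques, nodes and arc lengths. The data are integers, with no bound on their size unless one is stated, and $d_{ik}+d_{kj}\ge d_{ij}$ for distinct $i,j,k$. The clique is *without set-ups* if $d_{ij}=p_i$ depends only on $i$. It is *regular* [1] if

$$L_i+d_{ij}>L_j\quad\text{and}\quad d_{ik}+d_{kj}>d_{ij}\qquad\text{for all distinct } i,j,k .$$

We write $f(K)$ for the number of facets of $P(K)$. Logarithms are to base 2.

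Balas showed that a regular clique has the largest possible number of vertices, namely $n!$. He also found that a regular, nondegenerate set of one, two or three nodes is the support of exactly 1, 1 or 4 facets, and noted that regularity is needed to reach the last two counts. Two questions arise: how fast does the number of facets grow with the clique, and do regular cliques remain extremal?

For cliques without set-ups and with $L=0$, Queyranne [10] proved that $f(K)=2^n-1$. For release dates and for set-up times, families of valid and facet defining inequalities are known (see [4, 11]). We know of no earlier result on the growth of the total number of facets in these cases. Our main result is the following.

**Theorem 1.1.** *The maximum of $f(K)$ over cliques with $n$ nodes is as follows.*

| | $L=0$ | arbitrary $L$ |
|---|---|---|
| without set-ups | $2^n-1$ (Queyranne) | $2^{\Theta(n^2)}$ |
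| set-ups allowed | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2\log n)}$ |

*The lower bounds in the last column hold with a single nonzero release date. The maximum over regular cliques is $2^{\Theta(n^2)}$.*

We do not determine the constants in the exponents.

Section 2 collects some basic facts and gives the general upper bound. Section 3 proves the bound $2^{O(n^2)}$, for faces of all dimensions, both for regular cliques and for cliques without set-ups. Section 4 gives the lower bound without set-ups. Section 5 shows how to turn the edges of a planar projection into a much larger number of facets. Section 6 uses this to prove the two lower bounds with set-ups. Section 7 draws consequences for the supports of the facets and for data of limited size.

## 2. Some Faces of the Clique Polyhedron

For a sequence $\sigma=(j_1,\dots,j_q)$ of distinct nodes, define its *earliest schedule* $v(\sigma)$ by

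$$v_{j_1}=L_{j_1},\qquad v_{j_i}=\max\{L_{j_i},\ v_{j_{i-1}}+d_{j_{i-1}j_i}\}.$$

Let $u(\sigma)$ be the vector obtained in the same way with all release dates replaced by zero. Call $\sigma$ *complete* if $q=n$. By [1, Theorems 3.4 and 3.5],

$$P(K)=\operatorname{conv}\{v(\sigma)\mid\sigma\text{ complete}\}+\mathbb R^n_+ . \tag{2.1}$$

We also use the *lifting theorem* [1, Theorem 4.2 and Proposition 4.4]: an inequality in the variables of $H\subseteq K$ defines a facet of $P(K)$ if and only if it defines a facet of $P(H)$. Thus adding a node never decreases $f(K)$. If the new node has release date zero and all its arcs have length $\max d_{ij}$, strict triangle inequalities are preserved. We call this *padding*.

**Proposition 2.1.** *For $n\ge2$, $f(K)\le n^{n^2}$.*

*Proof.* A facet is determined by $n$ of the points $v(\sigma)$ and unit directions in (2.1). There are at most $n!+n\le n^n$ of these. ∥

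A polyhedron has at least as many facets as any of its faces. Our lower bounds come from faces of the following kind. The use of a release date to impose an equation goes back to the NP-hardness proofs of [9].

**Lemma 2.2.** *Let $L=0$, let $w$ be a positive vector, and let $\Sigma$ be the set of complete sequences that minimize $wu(\sigma)$. Then $\operatorname{conv}\{u(\sigma)\mid\sigma\in\Sigma\}$ is a face of $P(K)$. If the release date of one node $g$ is raised to $\Lambda$, then*

$$\operatorname{conv}\{u(\sigma)\mid\sigma\in\Sigma,\ u_g(\sigma)=\Lambda\}$$

*is a face of the new polyhedron.*

*Proof.* The first assertion follows from (2.1). Let $w_0$ be the minimum. After the change we have $v(\sigma)\ge u(\sigma)$, with equality if and only if $u_g(\sigma)\ge\Lambda$. Hence $wt\ge w_0$ and $t_g\ge\Lambda$ are valid, and both are tight exactly on the stated set. ∥

## 3. Upper Bounds on the Number of Faces

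We bound the number of faces by bounding the information about $w$ that is needed to minimize $wt$. The connection between faces and linear tests was used, in the opposite direction, by Yao and Rivest [12].

Consider a procedure that knows the clique but not $w$. In round $i$ it chooses at most $N_i$ linear forms, depending on the earlier answers, and learns their signs at $w$.

**Lemma 3.1.** *Suppose that for every $w\ge0$ the procedure finds a complete $\sigma$ minimizing $wv(\sigma)$. Then $P(K)$ has at most $2^n\prod_i(2N_i+1)^n$ nonempty faces.*

*Proof.* The maximum number $a(N,n)$ of sign vectors of $N$ forms on $\mathbb R^n$ satisfies $a(N,n)\le a(N-1,n)+2a(N-1,n-1)$. Hence $a(N,n)\le(2N+1)^n$.

Group the vectors $w\ge0$ by their support and by the answers they produce. The number of groups is at most the stated bound. Each group is defined by linear equations and strict linear inequalities, so it is a relatively open convex set. One sequence $\sigma$ is optimal throughout the group. For any complete $\sigma'$, the form $w(v(\sigma')-v(\sigma))$ is nonnegative on the group, and is therefore either identically zero or everywhere positive there. By (2.1), all members of the group are minimized on the same face. ∥

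Our two procedures have a common form. Let $r=\lceil\log n\rceil$ and $m_i=\min\{2^i,n\}$. They build lists $\mathcal R_0,\dots,\mathcal R_r$, where $\mathcal R_i$ consists of sequences with at most $m_i$ nodes and $\mathcal R_0$ consists of the single nodes. One round, with a number of tests polynomial in $|\mathcal R_i|$, leads from $\mathcal R_i$ to $\mathcal R_{i+1}$. A last round compares the complete sequences of $\mathcal R_r$ in pairs.

Suppose $\mathcal R_i$ has at most $C^{m_i}E$ sequences on any one node set, where $C$ is an absolute constant and $E\ge1$. Then $|\mathcal R_i|\le(Cen/m_i)^{m_i}E$. Since $\sum_i m_i\log(Cen/m_i)=O(n)$, Lemma 3.1 gives

$$\log(\text{number of faces})=O(n^2+n\log n\log E). \tag{3.1}$$

The *type* of a sequence consists of its node set, its first node and its last node. Let $\ell(\sigma)$ be the component of $u(\sigma)$ at the last node, and let $c(\sigma)=\sum_{j\in\sigma}w_ju_j(\sigma)$. Consider a concatenation $\sigma=\sigma'\sigma''$. If $d$ is the length of the joining arc and $S''$ is the node set of $\sigma''$, then

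$$\ell(\sigma)=\ell(\sigma')+d+\ell(\sigma''),\qquad c(\sigma)=c(\sigma')+w(S'')\,(\ell(\sigma')+d)+c(\sigma''), \tag{3.2}$$

where $w(S'')=\sum_{j\in S''}w_j$.

The first procedure rests on Gusfield's halving argument for parametric shortest paths [7]. That argument has been extended to a fixed number of parameters in [6, 2], and applied to planar projections of polytopes in [8]. Here there are $n$ parameters, and we use it only to keep the lists short.

**Theorem 3.2.** *If $L_i+d_{ij}\ge L_j$ for all $i\ne j$, then $P(K)$ has $2^{O(n^2)}$ faces. In particular this holds if the clique is regular or if $L=0$.*

*Proof.* Under the hypothesis, earliest schedules have no idle time after their first node. So a complete $\sigma$ with first node $j$ has $wv(\sigma)=L_jw(K)+c(\sigma)$.

For a type $\tau$, let $\Pi(\tau)$ be the convex hull of the planar points $(\ell(\sigma),c(\sigma))$ with $\sigma$ of type $\tau$. Suppose $\tau$ has $q\ge2$ nodes, and split each of its sequences after $\lceil q/2\rceil$ nodes. There are at most $q^22^q$ possible pairs $(\tau',\tau'')$ of types for the two parts. By (3.2), the points belonging to one pair have as convex hull the Minkowski sum of $\Pi(\tau'')$ and an affine image of $\Pi(\tau')$.

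A sum of two polygons has at most as many vertices as the two together. Let $g_i$ be the largest number of vertices of $\Pi(\tau)$ over types with at most $m_i$ nodes. Since $2q^22^q\le8^q$, we have $g_0=1$ and $g_i\le8^{2^i}g_{i-1}$. Thus $g_i\le64^{2^i}\le64^{2m_i}$.

The list $\mathcal R_i$ is to contain one sequence for each vertex of each of these polygons. For $i\geq1$, the decomposition above shows that every such vertex is attained by a member of $\mathcal R_{i-1}$ or by a concatenation of two members. Call these sequences the candidates.

Now $\ell(\sigma)$ does not depend on $w$, and $c(\sigma)$ is linear in $w$. Therefore the differences $c(\sigma)-c(\sigma')$, and the determinants with three rows of the form $(1,\ell(\sigma),c(\sigma))$, are linear forms in $w$. Their signs, for all pairs and triples of candidates, determine which candidates give the same point and which give vertices. So one round produces $\mathcal R_i$.

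The list $\mathcal R_r$ contains an optimal sequence. A node set of size $q$ has at most $q^2$ types, so (3.1) applies with $E=1$. ∥

Next we allow arbitrary release dates and restrict the set-ups instead.

**Theorem 3.3.** *Let $d_{ij}=p_i+s_{ij}$ with $s_{ij}\in\{0,\dots,\Delta\}$. For arbitrary release dates, $P(K)$ has at most $2^{O(n^2)}(\Delta+1)^{O(n\log n)}$ faces. In particular, a clique without set-ups has $2^{O(n^2)}$ faces.*

*Proof.* Let $\theta(\sigma)=\max_{j\in\sigma}(L_j-u_j(\sigma))$. This is the earliest time from which $\sigma$ can run without idling. Let $\rho(\sigma)$ be the component of $v(\sigma)$ at the last node. We give each sequence two signatures, each with its own cost:

- the *first signature* is (type, $\ell$, $\theta$), with cost $c(\sigma)$;
- the *second signature* is (type, $\rho$), with cost $\sum_{j\in\sigma}w_jv_j(\sigma)$.

On a node set $S$ of size $q$, the length of any path has the form $p(S')+s$ with $S'\subseteq S$ and $0\le s\le q\Delta$. So each of $\ell,\theta,\rho$ takes at most $q2^q(q\Delta+1)$ values. Let $\mathcal R_i$ contain a cheapest sequence for each signature of either kind with at most $m_i$ nodes. Then $\mathcal R_r$ contains an optimal sequence, and the lists have the size required for (3.1) with $E=(\Delta+1)^2$.

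It remains to show that a cheapest sequence for each signature can be found among the concatenations of at most three members of $\mathcal R_{i-1}$. One round of cost comparisons then produces $\mathcal R_i$. Let $\sigma$ have $q$ nodes, $2\le q\le m_i$, and let $\sigma'$ consist of its first $\lceil q/2\rceil$ nodes.

For the first signature, write $\sigma=\sigma'\sigma''$. Besides (3.2) we have

$$\theta(\sigma)=\max\{\theta(\sigma'),\ \theta(\sigma'')-\ell(\sigma')-d\}.$$

So replacing each part by the listed sequence with the same first signature preserves the signature of $\sigma$ and does not increase its cost.

For the second signature, write $\sigma=\sigma'\sigma''\sigma'''$, where $\sigma''$ is the longest block that follows $\sigma'$ without idle time in $v(\sigma)$. Either of the last two parts may be empty. On the three parts, $v(\sigma)$ equals

$$v(\sigma'),\qquad (\rho(\sigma')+d)\mathbf 1+u(\sigma''),\qquad v(\sigma''').$$

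This description is correct whenever $\rho(\sigma')+d\ge\theta(\sigma'')$ and the first node of $\sigma'''$ can start at its release date. Both conditions depend only on the second signatures of $\sigma'$ and $\sigma'''$ and the first signature of $\sigma''$. Replacing the parts by the listed sequences with these signatures again preserves the signature of $\sigma$ and does not increase its cost. ∥

## 4. One Release Date and No Set-Ups

In this section $d_{ij}=p_i$. For $H\subseteq K$ let

$$Q_H(t)=\sum_{j\in H}p_jt_j-\sum_{\{i,j\}\subseteq H}p_ip_j ,$$

where the last sum runs over two-element subsets. The inequalities $Q_H(t)\ge0$, $H\ne\emptyset$, are those of Queyranne [10]. For $t=u(\sigma)$,

$$Q_H(t)=\sum\{p_ip_j\mid i\notin H,\ j\in H,\ i\text{ precedes } j\}. \tag{4.1}$$

**Theorem 4.1.** *Let $k\ge2$ and $2\le m<2^k$. There is a clique without set-ups, with $n=3k+2m+1$ nodes and one nonzero release date, such that*

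$$f(K)\ge\binom{2^k-2}{m-1}.$$

*Hence $\log f(K)\ge n^2/24-O(n\log n)$ is attained by such cliques for all large $n$.*

*Proof.* We use rational data, which can be scaled to integers at the end.

(i) *The clique.* Let $K=\{g\}\cup J$ with $J=A\cup B\cup C\cup Y\cup Z$. The sets $A,B,C$ have nodes $a_i,b_i,c_i$, $i=1,\dots,k$. The sets $Y,Z$ have nodes $y_l,z_l$, $l=1,\dots,m$. With $M=3^{k+1}$, put

$$p(a_i)=p(c_i)=3^i,\qquad p(b_i)=2\cdot3^i,\qquad p(g)=\Gamma,$$

$$p(y_l)=M+\varepsilon(m+1)2^l,\qquad p(z_l)=p(y_l)+\varepsilon .$$

We shall choose $\Gamma$ large and then $\varepsilon>0$ small. For $S\subseteq\{1,\dots,k\}$ and $h\in\{1,\dots,m\}$, let

$$W(S,h)=\{a_i,c_i\mid i\in S\}\cup\{b_i\mid i\notin S\}\cup\{z_h\}\cup\{y_l\mid l\ne h\}.$$

Each of these sets has length $p^*=p(B)+p(Y)+\varepsilon$.

For small $\varepsilon$, no other $W\subseteq J$ has this length. To see this, let $\chi$ be the indicator of $W$, and put

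$$\alpha_i=\chi(a_i)+\chi(c_i)+2\chi(b_i)-2,\qquad \beta_l=\chi(y_l)+\chi(z_l)-1 .$$

The equation $p(W)=p^*$ splits into

$$\sum_i3^i\alpha_i+3^{k+1}\sum_l\beta_l=0,\qquad (m+1)\sum_l2^l\beta_l+|W\cap Z|-1=0 .$$

Since $|\alpha_i|\le2$, the first equation forces $\alpha=0$. The second, taken modulo $m+1$, gives $|W\cap Z|=1$. Since $|\beta_l|\le1$, it then forces $\beta=0$.

Set $L_g=p(J)-p^*$, and let the other release dates be zero. Every complete sequence has $Q_K(u(\sigma))=0$, so Lemma 2.2 applies with $w=p$. It shows that the schedules $u(\sigma)$ in which the set of nodes after $g$ is some $W(S,h)$ span a face $F$. Since $Q_K=0$ and $t_g=L_g$ on $F$, we have $\dim F\le n-2$.

Let $H\subseteq J$. By (4.1), a schedule of $F$ with $W=W(S,h)$ satisfies

$$Q_H(t)\ge\varphi_H(S,h):=p(H\cap W)\,\big(\Gamma+p(J)-p(H)-p^*+p(H\cap W)\big). \tag{4.2}$$

The second factor is the total length of $g$ and of the nodes outside $H$ that precede $g$. Equality holds if and only if, on each side of $g$, the nodes of $H$ come first.

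We use the chain $\mathcal H$ formed by the $2m$ sets

$$H_l^+=A\cup\{z_1,\dots,z_l\},\qquad H_l^-=A\cup Z\cup B\cup\{y_1,\dots,y_l\},\qquad l=0,\dots,m-1 .$$

It divides $J$ into the ordered *classes*

$$A,\ \{z_1\},\dots,\{z_{m-1}\},\ B\cup\{z_m\},\ \{y_1\},\dots,\{y_{m-1}\},\ C\cup\{y_m\}.$$

(ii) *The inequalities.* Let $x=\sum_{i\in S}3^i$, and let $0=x_0<x_1<\dots<x_{2^k-1}$ be its values. Let $V$ be the $(2m+1)$-dimensional space of functions of $(S,h)$ of the form $\gamma x^2+\lambda_hx+\mu_h$. For $H\in\mathcal H$, the quantity $p(H\cap W)$ is $\pm x$ plus a function of $h$. Hence $\varphi_H\in V$ for every $\varepsilon$.

For each choice of $1=i_1<i_2<\dots<i_m\le2^k-1$, define $\psi\in V$ by

$$\psi(S,h)=(x-x_{i_h-1})(x-x_{i_h}).$$

There are $\binom{2^k-2}{m-1}$ such functions. Each is nonnegative and has exactly two zeros for every $h$. We claim that $\Gamma$ and $\varepsilon$ can be chosen so that $1$ and the $\varphi_H$, $H\in\mathcal H$, form a basis of $V$, and every $\psi$ has an expansion

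$$\psi=\sum_{H\in\mathcal H}\gamma_H\varphi_H-\gamma^*\qquad\text{with all }\gamma_H>0. \tag{4.3}$$

Both properties are open conditions, and the functions $\varphi_H$ depend continuously on $\varepsilon$. So it suffices to verify them at $\varepsilon=0$.

Put $\delta_l=x+M[h\le l]$, where the bracket is an indicator. The functions $1,\delta_l,\delta_l^2$, $l=0,\dots,m-1$, form a basis of $V$, since their span contains $x$, $x^2$, $[h\le l]$ and $x[h\le l]$. At $\varepsilon=0$ we have $p(H_l^+\cap W)=\delta_l$ and $p(H_l^-\cap W)=\text{const}-\delta_l$. Hence

$$\varphi_{H_l^\pm}=\delta_l^2\pm\kappa_l^\pm\delta_l+\text{const},$$

where $\kappa_l^\pm-\Gamma$ does not depend on $\Gamma$. For large $\Gamma$ this gives the basis property.

Let $s_h=x_{i_h-1}+x_{i_h}$, so that $0<s_1<\dots<s_m<M$. Put $\gamma_l=(s_{l+1}-s_l)/(2M)$ for $1\le l<m$, and $\gamma_0=1-\sum_{l\ge1}\gamma_l$. All these numbers are positive, and

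$$\sum_l\gamma_l\delta_l^2=x^2+(s_m-s_h)x+(\text{a function of }h).$$

Therefore $\psi=\sum_l(\gamma_l\delta_l^2+\eta_l\delta_l)+\text{const}$ for some numbers $\eta_l$ independent of $\Gamma$. It follows that

$$\gamma_{H_l^\pm}=\frac{\gamma_l\kappa_l^\mp\pm\eta_l}{\kappa_l^++\kappa_l^-},$$

which tends to $\gamma_l/2>0$ as $\Gamma\to\infty$. This proves the claim.

By (4.2) and (4.3), the inequality $\sum_H\gamma_HQ_H(t)\ge\gamma^*$ is valid for $F$. A schedule of $F$ satisfies it with equality if and only if $\psi(S,h)=0$ and the classes appear in order on each side of $g$. Thus it defines a proper face $F_\psi$ of $F$, and different $\psi$ give different faces.

(iii) *The dimension.* Suppose $wt$ is constant on $F_\psi$. Interchanging two adjacent nodes $i,j$ changes $wt$ by $\pm(w_ip_j-w_jp_i)$. So $w_i/p_i=w_j/p_j$ whenever $i$ and $j$ belong to one class and lie on the same side of $g$ at some zero of $\psi$.

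At the zero $(\emptyset,1)$, each of $A,B,C$ lies entirely on one side of $g$. At the zero $(\{1\},1)$, the nodes $b_1,z_m$ lie on the same side, and so do $c_1,y_m$. Hence $w_j/p_j$ is constant on every class. Up to a constant, $wt$ is therefore a linear combination of $t_g$ and $Q_K(t)$ plus a sum $\sum_{H\in\mathcal H}\zeta_HQ_H(t)$.

The function $\sum_H\zeta_H\varphi_H$ is then constant on the zeros of $\psi$. A member of $V$ that vanishes on these zeros is a multiple of $\psi$. By the basis property, $\zeta$ is proportional to $(\gamma_H)$. So the vectors $w$ form a space of dimension at most 3. Thus $\dim F_\psi\ge n-3$, and $F_\psi$ is a facet of $F$.

For the last assertion, take $k=n/6+O(1)$ with $n-1-3k$ even. Then $m=n/4+O(1)$. ∥

**Example 4.1.** For $k=m=10$ the clique has 51 nodes. With $L=0$ it has $2^{51}-1<3\cdot10^{15}$ facets. Raising one release date produces at least $\binom{1022}{9}>3\cdot10^{21}$ facets.

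## 5. From Planar Projections to Facets

A polytope may have far fewer facets than one of its projections, so a projection with many edges is not in itself enough for our purpose. The next lemma overcomes this. For a polytope $R$ and a linear function $x$, let

$$R[x,m]=\operatorname{conv}\{(t,\ e_h,\ x(t)e_h)\mid t\in R,\ h=1,\dots,m\},$$

where $e_h$ is the $h$-th unit vector of $\mathbb R^m$. The cone used in the proof is a normal cone of a monotone path polytope in the sense of Billera and Sturmfels [3], but we need nothing from that theory.

**Lemma 5.1.** *Let $\dim R\le\delta\le m$. Suppose that, for some linear function $y$, the lower boundary of the polygon $\{(x(t),y(t))\mid t\in R\}$ has at least $N\ge2$ edges. Then $R[x,m]$ has at least $(N/\delta)^{m-\delta}$ facets.*

*Proof.* Choose a point of $R$ over each vertex of the lower boundary, and join consecutive points by segments. This gives a piecewise affine path $\gamma$ in $R$, defined on the interval $x(R)$, such that $\gamma(\xi)$ minimizes $y$ on $\{t\in R\mid x(t)=\xi\}$.

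For $t\in R$ put $\bar t=t-\gamma(x(t))$. These vectors span the space $U$ of directions of $R$ on which $x$ vanishes. Its dimension is $r=\dim R-1\ge1$. Consider the cone

$$\Omega=\{w\in U\mid w\bar t\ge0\text{ for all }t\in R\}.$$

It is pointed because the $\bar t$ span $U$. It is polyhedral because $t\mapsto\bar t$ is affine on each of finitely many polytopes covering $R$. For $w\in\Omega$, the function

$$\phi_w(\xi)=w\gamma(\xi)=\min\{wt\mid t\in R,\ x(t)=\xi\}$$

is convex and piecewise affine.

The restriction of $y$ to $U$ is represented by a member of $\Omega$. By Carathéodory's theorem this member is a sum of at most $r$ vectors on extreme rays of $\Omega$. Hence $y(\gamma(\xi))$ is the sum of an affine function and at most $r$ functions $\phi_w$ with $w$ extreme. It has at least $N-1$ breakpoints. So one of these $\phi_w$ has $q\ge N/r$ maximal intervals on which it is affine.

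Fix this $w$. Since it is extreme, there are $t^1,\dots,t^{r-1}\in R$ such that the vectors $\bar t^{\,h}$ are linearly independent and $w\bar t^{\,h}=0$. For each $h=1,\dots,m$ choose one of the $q$ intervals, say $I_h$, subject only to $x(t^h)\in I_h$ for $h<r$. There are at least $q^{m-r+1}\ge(N/\delta)^{m-\delta}$ choices.

Let $\phi_w(\xi)=\alpha_h+\beta_h\xi$ on $I_h$. In the coordinates $(t,a,b)$ of $R[x,m]$, the inequality

$$wt\ge\sum_h(\alpha_ha_h+\beta_hb_h)$$

is valid by convexity of $\phi_w$. It is tight at $(t,e_h,x(t)e_h)$ if and only if $w\bar t=0$ and $x(t)\in I_h$. So it defines a proper face, from which the intervals $I_h$ can be recovered.

This face contains the points $(\gamma(\xi),e_h,\xi e_h)$, $\xi\in I_h$. Its projection to the coordinates $(a,b)$ therefore has dimension $2m-1$. Its directions also include $(\bar t^{\,h},0,0)$ for $h<r$. So its dimension is at least $2m+r-2$. On the other hand, $R[x,m]$ satisfies $t\in R$, $\sum a_h=1$ and $\sum b_h=x(t)$, so its dimension is at most $2m+r-1$. The face is a facet. ∥

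We now realize polytopes $R[x,m]$ as faces of clique polyhedra. An *assignment system* consists of slots $1,\dots,s$, a set $J$ of $s$ nodes, a set of allowed pairs $(i,j)$ of a slot and a node, and an integer $\ell(i,j)$ for each allowed pair. An *assignment* is a bijection $\mu$ from the slots to $J$ that uses only allowed pairs; we assume that one exists. We write $\ell_i=\ell(i,\mu(i))$, and call $\mu$ *balanced* if $\sum_i\ell_i=0$. Let $\lambda=\max\{1,\max|\ell(i,j)|\}$.

Add *markers* $c_0,\dots,c_s$ to $J$ to obtain a set $K$ of $n=2s+1$ nodes. Put

$$G=n^3\lambda,\qquad H=n^3G,\qquad M=4H,\qquad \nu_i=n-2i .$$

For every allowed pair $(i,j)$, define two *special* arcs, with lengths

$$d(c_{i-1},j)=M+iG-\nu_i\,\ell(i,j),\qquad d(j,c_i)=M+(\nu_i+1)\,\ell(i,j). \tag{5.1}$$

All other arcs have length $M+H$. Every length lies between $3H$ and $5H=5n^6\lambda$, so the clique is regular when $L=0$. Let $\sigma_\mu=(c_0,\mu(1),c_1,\dots,\mu(s),c_s)$.

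**Lemma 5.2.** *For $L=0$, the schedules $u(\sigma_\mu)$ of all assignments span a face of $P(K)$. If the release date of $c_s$ is raised to $\sum_i(2M+iG)$, the schedules $u(\sigma_\mu)$ of the balanced assignments span a face of the new polyhedron.*

*Proof.* In $u(\sigma_\mu)$, marker $c_i$ starts $2M+iG+\ell_i$ after $c_{i-1}$. By Lemma 2.2, it suffices to show that the $\sigma_\mu$ are exactly the minimizers of $\sum_ju_j(\sigma)$.

In this sum, the arc leaving position $q$ has weight $n-q$. The terms in $M$ contribute a constant, which we ignore. The terms in $G$ contribute between $0$ and $H/4$. The terms in $\ell$ contribute less than $G/2$ in absolute value. In $\sigma_\mu$ they cancel, because the two arcs of slot $i$ have weights $\nu_i+1$ and $\nu_i$.

Thus $\sigma_\mu$ has value at most $H/4$, while a sequence using a nonspecial arc has value at least $H-G/2$. A minimizer therefore uses only special arcs. It alternates between markers and nodes of $J$, and it ends with $c_s$, which has no outgoing special arc.

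By the rearrangement inequality, the terms in $G$ are smallest when $c_0,\dots,c_{s-1}$ appear in this order. Any other order adds at least $G$, which the terms in $\ell$ cannot offset. So every minimizer is some $\sigma_\mu$, and all of these have the same value. ∥

**Proposition 5.3.** *Let an assignment system with $s$ slots be given, and let $1\le s_0\le s$ and $m\ge1$. There are a regular clique with $n=2s+2m+3$ nodes, $L=0$ and arc lengths at most $5n^6\lambda$, and constants $\alpha_i,\beta_i$, with the following property.*

*Associate with each assignment $\mu$ the vector $(\ell_1,\dots,\ell_s,(t_j)_{j\in J})\in\mathbb R^{2s}$, where*

$$t_{\mu(i)}=\alpha_i+\ell_1+\dots+\ell_{i-1}+\beta_i\ell_i. \tag{5.2}$$

*Let $R$ be the convex hull of these vectors, and $R_0$ the convex hull of those with $\mu$ balanced. Let $x=\ell_1+\dots+\ell_{s_0}$. Then $P(K)$ has a face affinely isomorphic to $R[x,m]$. After one release date is suitably raised, it has a face affinely isomorphic to $R_0[x,m]$.*

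*Proof.* Extend the system by nodes $z_0,\dots,z_m$ and by $m+1$ slots. Place $m$ *parking slots* before all the old slots. The $h$-th of them allows $z_h$ with value $0$ and $z_0$ with value $1$. Place one *selector slot* directly after the old slot $s_0$. It allows $z_1,\dots,z_m$, each with value $-1$.

An assignment of the extended system is a pair $(\mu,h)$, where $z_h$ occupies the selector slot and $z_0$ occupies parking slot $h$. It is balanced if and only if $\mu$ is. Apply Lemma 5.2 to the extended system.

The values of the parking slots always sum to $1$. So by (5.1), the nodes of $J$ start at times of the form (5.2), and the markers after the parking slots start at constants plus partial sums of the $\ell_i$. The node $z_h$ starts at $x$ plus a constant. All other start times depend on $h$ alone. Hence the schedule is an affine function of the vector of $\mu$, of $e_h$, and of $xe_h$.

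Conversely, the $\ell_i$ and the components of $e_h$ are, up to constants, differences between start times of consecutive markers. Then $xe_h$ is recovered affinely from $e_h$ and the start times of $z_1,\dots,z_m$. ∥

## 6. Cliques with Set-Up Times

By Lemma 5.1 and Proposition 5.3, it remains to find assignment systems for which $R$ or $R_0$ has a projection with many edges. In both cases we place the vertices on or near a parabola.

**Theorem 6.1.** *Let $k\ge2$ and $m\ge2k$. There is a regular clique with $n=4k+2m+3$ nodes, $L=0$ and arc lengths at most $5n^62^k$, such that*

$$f(K)\ge\Big(\frac{2^k-1}{2k}\Big)^{m-2k}.$$

*Hence $\log f(K)\ge n^2/64-O(n\log n)$ is attained by regular cliques with $L=0$ for all large $n$.*

*Proof.* Take $s=2k$ and $s_0=k$. For $i=1,\dots,k$, two nodes $a_i,b_i$ are allowed in slots $i$ and $k+i$, with

$$\ell(i,a_i)=\ell(k+i,b_i)=2^{i-1},\qquad \ell(i,b_i)=\ell(k+i,a_i)=0 .$$

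An assignment is described by $y\in\{0,1\}^k$, where $y_i=1$ if $a_i$ occupies slot $i$. Then $\ell_i=\ell_{k+i}=2^{i-1}y_i$, and $x=\sum_i2^{i-1}y_i$ takes all the values $0,\dots,2^k-1$.

By (5.2), $t(b_i)-y_ix$ and $t(a_i)-(1-y_i)x$ are affine functions of $y$. So $R$ is affinely isomorphic to the convex hull of the points $(y,xy)$, and $\dim R\le2k$. Moreover, $x^2=\sum_i2^{i-1}y_ix$ is a linear function of these points. Hence $R$ has a projection, with first coordinate $x$, whose lower boundary has $2^k-1$ edges. Lemma 5.1 and Proposition 5.3 give the bound.

For the last assertion take $k=\lfloor n/16\rfloor$, so that $m-2k=n/4+O(1)$, and pad if $n$ is even. ∥

A release date allows us to impose one equation on the assignment. We use it to verify the squaring of a number with $\Theta(n\log n)$ bits by means of $O(n)$ nodes.

Fix an integer $B$. A *digit* is a variable with values in $\{0,\dots,2B-1\}$. A *$k$-digit number* is an expression $\sum_{i=0}^{k-1}B^iy_i$ in $k$ digits of its own. An equation is *separable* if it has the form $\sum_if_i(y_i)=0$ with integer-valued functions $f_i$.

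**Lemma 6.2.** *Let $B$ be sufficiently large. There is a system of separable equations in $24B$ digits, involving $B$-digit numbers $X,X'$ and $2B$-digit numbers $Y,Y'$, that includes*

$$X+X'=B^B-1,\qquad Y+Y'=B^{2B}-1, \tag{6.1}$$

*such that every solution has $Y=X^2$, and every $X\in\{0,\dots,B^B-1\}$ occurs in a solution.*

*Proof.* For large $B$ we can choose $2B$ primes between $B$ and $B^2$. For each such prime $q$, let $X_q$ and $Y_q$ be the linear forms obtained from $X$ and $Y$ by replacing each coefficient by its least nonnegative residue modulo $q$. Introduce new digits $\xi,\eta,\zeta$ and new 3-digit numbers $\kappa,\kappa'$, with the equations

$$\zeta=\xi+\eta,\qquad X_q=\xi+B\eta+q\kappa,$$

$$Y_q+q^2=(1-B)\xi^2+(B^2-B)\eta^2+B\zeta^2+q\kappa' .$$

These are separable, and the total number of digits is $6B+9\cdot2B=24B$.

Given the first equation, the quadratic terms in the third sum to $(\xi+B\eta)^2$. So every solution has $Y\equiv X^2\pmod q$ for each $q$. The product of the primes exceeds $B^{2B}$, while (6.1) gives $|Y-X^2|<B^{2B}$. Hence $Y=X^2$.

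Conversely, given $X$, write $X$, $Y=X^2$, $X'$ and $Y'$ in base $B$. For each $q$, let $\xi+B\eta$ be the base-$B$ expansion of $X\bmod q$. Then $\zeta\le2B-2$. The values required of $\kappa$ and $\kappa'$ are integers between $0$ and $5B^2<B^3$, so they can be written with three digits. ∥

**Theorem 6.3.** *For all large $n$ there is a clique with $n$ nodes, strict triangle inequalities and one nonzero release date, such that*

$$\log f(K)\ge\frac{n^2\log n}{1152}-O(n^2).$$

*Proof.* Take the system of Lemma 6.2. Number its $s=24B$ digits $y_1,\dots,y_s$ so that those of $X$ come first, and put $s_0=B$.

Multiply the equations other than (6.1) by successive powers of a large integer, and add them. Since the digits have finite ranges, this gives one equivalent equation $\sum_if_i(y_i)=0$. Next choose integers $\Lambda_1$ and then $\Lambda_2$ sufficiently large. The whole system is then equivalent to

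$$\sum_if_i(y_i)+\Lambda_1(X+X'-B^B+1)+\Lambda_2(Y+Y'-B^{2B}+1)=0 .$$

Write the left side as $\sum_ig_i(y_i)$, assigning the constant terms of the two brackets to a digit of $X'$. The quantities

$$\Lambda_1^{-1}\sum_{y_i\text{ in }X}g_i(y_i),\qquad \Lambda_2^{-1}\sum_{y_i\text{ in }Y}g_i(y_i) \tag{6.2}$$

differ from $X$ and $Y$ by errors that tend uniformly to zero as $\Lambda_1,\Lambda_2$ grow.

The values of the $s$ digits form one of at most $2^{s+2B}=2^{26B}$ multisets. Hence there is a multiset for which the set $\mathcal X$ of values of $X$ occurring in solutions has at least $(B/2^{26})^B$ elements. Let $J$ consist of $s$ nodes labelled by this multiset. Allow all pairs, and put $\ell(i,j)=g_i(\text{label of }j)$. The balanced assignments then yield exactly the solutions with this multiset.

The quantities (6.2) are linear functions on $R_0$, and the first is $x/\Lambda_1$. They map the balanced assignments arbitrarily close to the points $(X,X^2)$, $X\in\mathcal X$. For $X_0\in\mathcal X$, the function $Y-2X_0X$ is smaller by at least $1$ at $(X_0,X_0^2)$ than at any other of these points. So when the errors are small enough, the lower boundary of the projection has a vertex near each of them. It therefore has at least $|\mathcal X|-1$ edges.

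Apply Proposition 5.3 and Lemma 5.1 with $\delta=2s=48B$ and $m=120B$. The clique has $288B+3$ nodes, and

$$\log f(K)\ge72B\log\frac{|\mathcal X|-1}{48B}\ge72B^2\log B-O(B^2).$$

Take $B=\lfloor(n-3)/288\rfloor$ and pad. ∥

Theorem 1.1 now follows. Its upper bounds are Proposition 2.1 and Theorems 3.2 and 3.3. Its lower bounds are Theorems 4.1, 6.1 and 6.3.

## 7. Some Consequences

The lifting theorem makes facets with few nonzero coefficients inexpensive to generate. In the worst case, however, they are a negligible part of the description.

**Corollary 7.1.** *There is a constant $c>0$ with the following property. For the cliques giving the asymptotic bounds of Theorems 4.1, 6.1 and 6.3, the proportion of facets with at most $cn$ nonzero coefficients is $2^{-\Omega(n^2)}$.*

*Proof.* By the lifting theorem, each such facet comes from one of at most $2^n$ polyhedra $P(H)$ with $|H|\le cn$. In the first two cases each of these has $2^{O(c^2n^2)}$ facets, by Theorems 3.3 and 3.2. In the third case each has at most $n^{c^2n^2}$ facets, by Proposition 2.1. Choose $c$ small. ∥

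Our lower bounds use large numbers, and this cannot be avoided. The upper bound below is the usual volume argument for lattice polytopes (cf. [5]).

**Corollary 7.2.** *Let $n^7\le D\le2^n$. The maximum of $f(K)$ over cliques with $n$ nodes and all data at most $D$ is $D^{\Theta(n)}$. The lower bound is attained by regular cliques with $L=0$.*

*Proof.* The convex hull of the points $v(\sigma)$ and $v(\sigma)+e_j$ is a full-dimensional lattice polytope in $[0,nD+1]^n$. By (2.1), every facet of $P(K)$ contains a facet of this polytope. A triangulation of it by lattice simplices has at most $n!\,(nD+1)^n$ members. Hence $f(K)\le(n+1)!\,(nD+1)^n=D^{O(n)}$.

For the lower bound, apply Theorem 6.1 with $k=\min\{\lfloor n/16\rfloor,\lfloor\log(D/(5n^6))\rfloor\}$, padding if $n$ is even. Then $k=\Omega(\log D)$ and $m-2k=\Omega(n)$. ∥

Finally, the lower bounds carry over to the job shop polyhedron of [1]. Make each node of $K$ a separate item. If there is a nonzero release date $L_g$, realize it by an operation of length $L_g$ that precedes $g$ on a second machine, and pass to the face on which this operation starts at time zero. The resulting polyhedron projects onto $P(K)$ along the coordinate of the final "stop" operation. Since that coordinate direction is a recession direction, every facet of $P(K)$ lifts to a facet. So the job shop polyhedron, which has at most $n+2$ variables, has at least $f(K)$ facets.
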